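# No Compact Summary of the Q-Posterior Can Replace a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian value-based reinforcement learning (RL) replaces the posterior over the optimal Q-function by a tractable summary, usually a Gaussian, and explores with the summary. We show that this can destroy efficient exploration even when inference is exact. Suppose the optimal Q-function is linear in $d$ features and the horizon is $H$. For every list of $2^{d^{1/4}}$ posterior expectations, we construct a prior on which every rule guided by that list needs a number of episodes exponential in $H$. On the same prior, one posterior sample per episode gives total regret at most $d+H$. The Gaussian summary fails already in tabular problems with two actions and polynomially many states, even with the full covariance across all states, actions and steps. For tabular problems of size $n$, the best rule based on joint moments of order $p$ needs $n^{\Theta(H/p)}$ episodes, up to a fixed polynomial factor. Adding the optimal state values to the Gaussian restores polynomial $\sqrt T$ regret for every tabular prior.

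## 1 Introduction

Posterior sampling is a simple way to balance exploration and exploitation in RL. The agent draws an optimal Q-function from its posterior and acts greedily for one episode. In tabular Markov decision processes (MDPs) this has polynomial Bayesian regret under every prior [21, 25]. The exact posterior is rarely available, so practical methods keep a summary of it.

Azizzadenesheli and Anandkumar [2] make this step explicit. They first study LinPSRL, which samples the weights of a linear Q-function from the exact posterior. They then replace that posterior by a Gaussian and obtain Bayesian deep Q-networks (BDQN). Their premise, shared by a large literature, is that estimated Q-values together with their uncertainties are enough to guide exploration.

When such methods fail, the usual diagnosis is that the uncertainty was estimated badly: it was not propagated across steps, or correlations were dropped [13, 19, 20]. We ask whether the premise holds once these defects are gone.

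> If an agent is given an exact summary of the true joint posterior over $Q^*$, and may use it in any way, can it explore about as well as posterior sampling?

The answer is no. Table 1 lists the results.

**Table 1.** Exploration as a function of what the agent reads from the posterior.

| The agent reads | Setting | Outcome |
|---|---|---|
| One sample per episode | Linear $Q^*$, prior of Theorem 1 | Regret at most $d+H$ |
| Any $2^{d^{1/4}}$ expectations | The same prior | $\Omega((d^{1/4}/4H)^{H-2})$ episodes |
| Mean and full covariance of $Q^*$ | Tabular, two actions | $2^{\Omega(H)}$ episodes |
| Joint moments of order $p$ | Tabular, $n$ states and actions | $n^{\Theta(H/p)+O(1)}$ episodes |
| Mean and covariance of $(Q^*,V^*)$ | Tabular, every prior | Regret $\widetilde O(HS^{3/2}A\sqrt T)$ |

**Contribution 1 – Arbitrary summaries:** In the linear setting of [2], no polynomial-size list of posterior expectations can stand in for a sample. The statistics may be arbitrary functions of the whole Q-function, and their expectations are given with infinite precision. This covers moment matching onto any exponential family of that size. The conclusion also holds for adaptively chosen bounded statistics that are evaluated with exponentially small error.

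**Contribution 2 – Full-covariance Gaussians:** The Gaussian summary fails without function approximation or large action sets. We build a two-action MDP in which the right and wrong actions along the way to the information have the same mean, the same variance, and the same covariance with every other Q-value.

**Contribution 3 – What is enough:** For tabular MDPs we determine the cost of stopping at joint moments of order $p$, up to a constant in the exponent. We also show that a Gaussian suffices if it describes the regression targets $V^*$ jointly with $Q^*$.

**Comparison:** The closest earlier result is due to Janz et al. [13]. They show that sampling from a factorized symmetric distribution can take exponential time, and their remedy is a correlated Gaussian. Our lower bounds allow all correlations and every decision rule. They also differ from the known lower bounds for linear $Q^*$ [26, 27], whose instances are hard for every algorithm. Posterior sampling solves our instances in polynomially many episodes, so the loss is caused by the summary.

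## 2 Linear Q-function

### 2.1 Preliminaries

An episodic MDP has horizon $H\ge3$, a finite state set for each step, a finite action set and a fixed initial state $x^1$. An episode may end early, after which all values are zero. Rewards are nonnegative, and their sum from any state is at most $1$.

We write $Q^h$ and $V^h=\max_aQ^h(\cdot,a)$ for the optimal values at step $h$, with a subscript $M$ when the MDP must be named. The optimal Q-function is *linear* if $Q^h(x,a)=\phi(x,a)^\top\omega^h$ for a known feature map $\phi$ into $\mathbb R^d$. Let $\omega=(\omega^1,\dots,\omega^H)$. A *tabular* MDP has at most $S$ states per step and $A$ actions, and its $\omega$ is the Q-table itself.

The MDP is drawn from a prior $\mu$. Let $\mu_t$ be the exact posterior given all states, actions and rewards before episode $t$. The Bayesian regret is
$$\mathrm{BayesReg}_T=\mathbb E\sum_{t=1}^T\Big[V^1(x^1)-\sum_h r_t^h\Big].$$
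**LinPSRL** draws $\omega$ from $\mu_t$ and acts greedily with respect to it throughout episode $t$.

### 2.2 Summaries of the posterior

**Definition.** A *summary of size $K$* is a map $F:\mathbb R^{dH}\to\mathbb R^K$. An *$F$-agent* receives $\mathbb E_{\mu_t}F(\omega)$ before each episode $t$. Its action at step $h$ may be any function of:

- the prior, the features, $T$ and a private random seed;
- all summaries received so far;
- its records of the current and all earlier episodes, each cut off before the outcome of step $h$.

The one restriction is that information about later steps reaches earlier decisions through the value posterior. LinPSRL obeys the same restriction, with a sample in place of the summary.

The *order-$p$ summary* lists all monomials of degree at most $p$ in $\omega$. We call order-2 agents *Gaussian agents*. They include Thompson sampling from the moment-matched Gaussian, with any variance inflation and any resampling frequency. This is the idealized form of BDQN, in which the regression estimates are replaced by the true posterior moments. They also include mean-plus-deviation indices, and local bonuses built from visit counts or Gram matrices. They do not include methods that pass noise or bonuses through Bellman backups of the transition data.

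We also consider *adaptive agents*. Before each episode such an agent submits up to $K$ functions $F:\mathbb R^{dH}\to[0,1]$, each chosen from its seed and the earlier answers. It receives each posterior expectation up to an additive tolerance, and otherwise acts as above. This is the statistical query model [15] applied to the posterior.

**Theorem 1 (Arbitrary summaries).** *Let $d\ge(32H)^4$ and $K=\lfloor2^{d^{1/4}}\rfloor$. There is a feature map into the unit ball of $\mathbb R^d$ with the following properties.*

*(a) For every summary $F$ of size at most $K$, there is a prior on MDPs with linear optimal Q-function and $\|\omega^h\|_2\le\sqrt2$ such that LinPSRL has $\mathrm{BayesReg}_T\le d+H$ for all $T$, while every $F$-agent has*
$$\mathrm{BayesReg}_T\ge \frac T2\qquad\text{for all }T\le\frac14\Big(\frac{d^{1/4}}{4H}\Big)^{H-2}.$$

*(b) There is one such prior, and a way of answering queries with tolerance $1/K$, for which the same lower bound holds for every adaptive agent.*

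*The proof is in Appendix A.3.* The agent knows the prior and has unlimited computation. Some tolerance is necessary in (b), because exact adaptive queries can produce an exact posterior sample one bit at a time.

## 3 Gaussian Posteriors in Tabular MDPs

The instances of Theorem 1 have exponentially many states and actions. The Gaussian summary fails on much smaller ones.

**Theorem 2 (Two actions).** *For every sufficiently large $H$ there is a prior on tabular MDPs with $A=2$ and $S=H^{O(1)}$ on which every Gaussian agent has*
$$\mathrm{BayesReg}_T\ge T/44\qquad\text{for all }T\le1.01^H.$$

*The proof is in Appendix A.5.* Posterior sampling has regret $H^{O(1)}\,\widetilde O(\sqrt T)$ on this prior [21].

We now give two summaries that do suffice. For even $p$, let $\Gamma_p=C\,SA(S+p)\log^2(2SAT)$, where $C$ is the absolute constant of Lemma 3.

**Higher moments:** Let $M$ and $M'$ be independent draws from $\mu_t$, and define
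$$\bar Q^h(x,a)=\mathbb E\,Q_M^h(x,a),\qquad w^h(x,a)=\big(\mathbb E\,|Q_M^h(x,a)-Q_{M'}^h(x,a)|^p\big)^{1/p}.$$
For even $p$, the binomial theorem expresses $w^h$ through the order-$p$ summary.

> **Algorithm 1** (parameter $0<\eta\le1/2$). In each episode:
> 1. With probability $1-\eta$, maximize $\bar Q^h$ at every step.
> 2. Otherwise draw $k$ uniformly from $\{1,\dots,H\}$. Maximize $\bar Q^h$ at steps $h<k$ and $w^h$ at steps $h\ge k$.

The *learning time* of a prior is the least $T$ at which some order-$p$ agent has $\mathrm{BayesReg}_T\le T/4$. Let $T^*(n,H,p)$ be its supremum over tabular priors with $S,A\le n$.

**Theorem 3 (Joint moments of order $p$).** *Let $p\ge2$ be even.*

*(a) For every prime $q\ge24pH^2$ there is a tabular prior with $S,A\le q^{p+2}$ on which every order-$p$ agent has $\mathrm{BayesReg}_T\ge T/2$ for all $T\le\frac14\big(q/(3pH^2)\big)^{H-2}$.*

*(b) For every tabular prior, Algorithm 1 satisfies*
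$$\mathrm{BayesReg}_T\le\eta T+3H^2A^{H/p}\sqrt{\Gamma_pT/\eta}.$$

*Consequently,*
$$\frac{H-2}{p+2}\le\liminf_{n\to\infty}\frac{\log T^*(n,H,p)}{\log n}\le\limsup_{n\to\infty}\frac{\log T^*(n,H,p)}{\log n}\le\frac{2H}p+3.$$

*The proof is in Appendices A.4 and B.1.* Thus the exponent of $n$ stays bounded as $H$ grows exactly when $p=\Omega(H)$.

**A Gaussian over values and targets:** For a table $Q$, let $\xi^h(Q)=(1,Q^h,V^{h+1})$, where $V^{h+1}=\max_aQ^{h+1}(\cdot,a)$. Define
$$\Sigma^h=\mathbb E_{\mu_t}\big[\xi^h(Q)\,\xi^h(Q)^\top\big],\qquad\|\xi\|_h=\sup\{u^\top\xi:\ u^\top\Sigma^hu\le1\}.$$
The matrices $\Sigma^h$ form a summary of size $O(HS^2A^2)$.

> **Algorithm 2** (parameter $\lambda>0$). In each episode:
> 1. Choose a table $\widehat Q$ with entries in $[0,1]$ that maximizes $\widehat V^1(x^1)-\lambda\sum_h\|\xi^h(\widehat Q)\|_h^2$.
> 2. Act greedily with respect to $\widehat Q$.

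**Theorem 4 (Values and targets).** *For every tabular prior, Algorithm 2 with $\lambda=\sqrt{\Gamma_2/(12SAT)}$ satisfies*
$$\mathrm{BayesReg}_T\le H\sqrt{3SA\,\Gamma_2T}=\widetilde O\big(HS^{3/2}A\sqrt T\big).$$

*The proof is in Appendix B.2.* The Bellman equation is linear in the pair $(Q,V)$, so second moments of the pair control its residual. Second moments of $Q$ alone do not, because a maximum lies between consecutive steps.

## 4 Related Work

Parametric posteriors over values go back to Bayesian Q-learning [3] and Gaussian process temporal differences [6]. The uncertainty Bellman equation [19] bounds the posterior variance of a policy's value, and Luis et al. [16] compute that variance exactly under independence assumptions. Osband et al. [20] and Janz et al. [13] exhibit failures of particular approximations, including BDQN. Phan et al. [22] show that a small inference error can give Thompson sampling linear regret in bandits. Theorems 1(a), 2 and 3(a) involve no inference error.

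Exact posterior sampling [21, 25] attains the minimax leading rate in tabular MDPs under arbitrary priors [7]. Gaussian noise also gives efficient exploration when it is passed through the value updates [1, 24], and such methods lie outside our model. K-learning [18] propagates an upper bound on the cumulant generating function of $Q^*$ under independent priors. Its log-sum-exp inequality is the analogue of the factor $A^{1/p}$ in Theorem 3(b). Theorem 4 uses the observation of Du et al. [5] that the Bellman residual is linear in $(Q,V)$. Its greedy-policy decomposition is that of Jiang et al. [12].

The MDP in Appendix A.2 adapts the nearly orthogonal features of Weisz et al. [27] and the leaking graph of Wang et al. [26]. We add a key at each step, which makes the instance easy for posterior sampling and is invisible to the summary. Hiding structure by matching moments is standard in statistical query lower bounds [4]. We also use centerpoints [23], the $\varepsilon$-net argument [10], limited independence of polynomial evaluations [14], and set systems with small intersections [17].

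## 5 Conclusion

Exact uncertainty estimates do not make a summarized Q-posterior sufficient for exploration. With linear $Q^*$, every compact list of expectations loses an exponential factor against one sample. In tabular MDPs compact summaries exist, but the Gaussian over $Q^*$ is not one of them.

Our priors are correlated across state-action pairs, and we do not know whether Theorem 2 holds for independent priors. The exponents in Theorem 3 differ by a constant factor, and tuning $\eta$ gives regret of order $T^{2/3}$ only. Algorithm 2 solves a nonconvex problem, so its guarantee is statistical.

## Appendix A. Lower bounds, Proof of Theorems 1, 2 and 3(a)

### A.1 Modeling

Each prior below has parameters $(z,g)$, where $z=(z_1,\dots,z_{H-1})$ consists of independent *keys*. At reachable states of step $h<H$, the law of the reward and next state depends on the parameters only through $z_h$. The parameter $g$ affects only the rewards at step $H$.

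In the *frozen run*, the agent receives prior expectations in place of posterior ones. We generate the real and frozen runs from the same parameters, the same seed, and the same independent noise variables, one for each step of each episode. Let $\mathcal F_h$ be generated by the seed, the keys $z_1,\dots,z_{h-1}$, and the noise of steps before $h$ in all episodes. Then $\mathcal F_h$, $z_h$ and the noise of step $h$ are independent.

**Lemma 1 (Freezing).**

*(i) In the frozen run, the state and action at step $h$ of every episode are $\mathcal F_h$-measurable.*

*(ii) Let $\bar F(z)=\mathbb E_\mu[F\mid z]$. If no episode before $t$ has reached step $H$, then $\mathbb E_{\mu_t}F=\mathbb E_{\mu_t}\bar F(z)$. In particular, if $\bar F$ is constant, the two runs coincide until some episode reaches step $H$.*

All lemmas are proved in Appendix C.

### A.2 A linear Q-function with keys

Fix integers $r,m$ and a number $\gamma>0$ such that
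$$\rho:=1/r+H\gamma\le1/8.$$
The actions are the pairs $a=(c,j)\in[r]\times[m]$. For each $h$, fix unit vectors $u^h(a)\in\mathbb R^{d-1}$ such that $\langle u^h(a),u^h(a')\rangle\in[0,\gamma]$ whenever $a\ne a'$. Put
$$\ell_h=(H-h)\gamma,\qquad\psi_h(a,a')=\ell_h+(1-\ell_h)\langle u^h(a),u^h(a')\rangle.$$
Then
$$\psi_h(a,a)=1,\qquad\ell_h\le\psi_h(a,a')\le\ell_{h-1}\le H\gamma\quad\text{for }a\ne a'.\tag{1}$$

Let $\mathcal Z$ be either the set of all functions $[m]\to[r]$ or the set of constant ones. The keys $z_1,\dots,z_{H-1}$ are independent and uniform in $\mathcal Z$, and we set $z_H\equiv1$. Given $z$, the index $g\in[m]$ has a law $\nu_z$, to be chosen later. Put $a_h^*=(z_h(g),g)$.

The states at steps $h\ge2$ are the pairs $x=(b,\zeta)$ of an action $b$ and a key $\zeta\in\mathcal Z$. Define
$$\lambda_1\equiv1,\qquad\lambda_h\big((b,\zeta),j\big)=\psi_{h-1}\big(b,(\zeta(j),j)\big).$$
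Taking $a=(c,j)$ in state $x$ has the following effect.

- At a step $h<H$, the reward is zero. The next state is $(a,z_h)$ with probability $\lambda_h(x,j)$, and otherwise the episode ends.
- At step $H$, the reward is $\lambda_H(x,j)\,\psi_H(a,a_H^*)$.

**Lemma 2.** *For every choice of the laws $\nu_z$, the following hold.*

*(i) The optimal Q-function is linear, with*
$$\phi(x,a)=\lambda_h(x,j)\big(\ell_h,(1-\ell_h)u^h(a)\big),\qquad\omega^h=\big(1,u^h(a_h^*)\big).$$

*(ii) LinPSRL has $\mathrm{BayesReg}_T\le d+H$ for all $T$.*

*(iii) Let $T\le\frac14\rho^{-(H-2)}$. Suppose that, with probability at least $7/8$, an agent's real and frozen runs coincide until some episode reaches step $H$ or $T$ episodes have passed. Then $\mathrm{BayesReg}_T\ge T/2$.*

### A.3 Proof of Theorem 1

Choose a prime $q\in[\sqrt d/4,\sqrt d/2]$. To each polynomial over $\mathbb F_q$ of degree at most $\lfloor\sqrt q\rfloor$, associate the indicator vector of its graph in $\mathbb F_q^2$, divided by $\sqrt q$ (a Reed–Solomon code [11]). Pad these vectors with zeros to length $d-1$, and call the resulting set $\mathcal U$.

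Distinct polynomials agree at no more than $\sqrt q$ points. Hence distinct members of $\mathcal U$ have inner product in $[0,\gamma]$, where $\gamma=q^{-1/2}$.

Take $r=q$ and $m=K^3$. Then $\rho\le2H/\sqrt q\le4H/d^{1/4}\le1/8$. Write $N=|\mathcal U|=q^{\lfloor\sqrt q\rfloor+1}$. Since $d^{1/4}\ge96$, $q>2^{10}$ and $\sqrt q\ge d^{1/4}/2$, we have
$$N\ge K^5,\qquad\ln N\le d,\qquad K>20d^2.\tag{2}$$

**Part (a).** We use constant keys. Pad $F$ to size $K$, and regard it as a function on $\mathcal U^H$ through the map $(y_h)_h\mapsto((1,y_h))_h$.

The centerpoint theorem [23] states that every probability measure on $\mathbb R^K$ has a point $o$ such that each closed halfspace containing $o$ has mass at least $1/(K+1)$. Apply it to the image under $F$ of the uniform law on $\mathcal U^H$. Let $\mathcal S$ be the family of preimages under $F$ of the closed halfspaces containing $o$. Halfspaces have VC dimension $K+1$, so Sauer's lemma [9] gives $|\mathcal S|\le(N^H+1)^{K+1}$.

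Choose $u^1,\dots,u^H$ as independent uniformly random injections $[r]\times[m]\to\mathcal U$. Fix $z$ and a set $E\in\mathcal S$, and consider the points
$$P_{z,j}=\big(u^h(z_h(j),j)\big)_{h\le H}\in\mathcal U^H,\qquad j=1,\dots,m.$$
Given the first $j-1$ of them, $P_{z,j}$ is uniform on a product set that omits at most a fraction $Hm/N$ of $\mathcal U^H$. By (2), it lies in $E$ with conditional probability at least
$$\frac1{K+1}-\frac{Hm}N\ge\frac1{2(K+1)}.$$
The probability that, for some $z$ and some $E\in\mathcal S$, all $m$ points miss $E$ is therefore at most
$$q^H(N^H+1)^{K+1}e^{-m/(2K+2)}\le\exp\big(5Kd^2-K^2/4\big)<1.$$

Fix injections for which this does not happen. For every $z$, each closed halfspace containing $o$ then contains some $F(P_{z,j})$. By separation, $o$ lies in the convex hull of these $m$ points. Choose $\nu_z$ so that $\sum_j\nu_z(j)F(P_{z,j})=o$. Then $\bar F\equiv o$, and Lemmas 1 and 2 give both regret bounds.

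**Part (b).** Fix any injections $u^h$, let $\mathcal Z$ contain all functions, and let $g$ be uniform and independent of $z$. Answer each query by its prior expectation if that is within $1/K$ of its posterior expectation, and exactly otherwise.

Condition on the seed. The queries of the frozen run are then deterministic. For any one of them, $\bar F(z)$ is an average of $m$ independent $[0,1]$-valued variables, because its $j$-th term depends only on $(z_h(j))_h$. Hoeffding's inequality [8] gives
$$\mathbb P\big(|\bar F(z)-\mathbb E_\mu F|>1/(2K)\big)\le2e^{-K/2}.$$
By Markov's inequality, the posterior probability of this event in the frozen run exceeds $1/(2K)$ with probability at most $4Ke^{-K/2}$. When it does not, $|\mathbb E_{\mu_t}\bar F(z)-\mathbb E_\mu F|\le1/K$. In that case, if step $H$ has not yet been reached, Lemma 1(ii) shows that the frozen answer is the real answer.

The inequality $(y/H)^H\le e^{y/e}$ shows that $T\le K$ in the stated range, so there are at most $K^2$ queries. Since $4K^3e^{-K/2}\le1/8$, Lemma 2 applies.

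**One feature map.** So far the features depend on the injections and on $\mathcal Z$, for which there are finitely many choices. Take the disjoint union of the corresponding state spaces, and start in the required component. In every other component, let each action end the episode with reward $\phi(x,a)^\top\omega^h\in[0,1]$. These states are unreachable and satisfy linearity, so the argument is unchanged. ∎

### A.4 Proof of Theorem 3(a)

Use A.2 with constant keys. Identify $[r]$ with $\mathbb F_q$, and $[m]$ with the polynomials over $\mathbb F_q$ of degree less than $p$. Let $g$ be uniform and independent of $z$. Then $A=q^{p+1}$ and $S=q^{p+2}$.

Choose disjoint sets $E_1,\dots,E_H\subset\mathbb F_q$ of size $\lfloor q/H\rfloor$. Let $u^h(c,j)$ be the normalized indicator of the graph of $y\mapsto j(y)+cy^p$ over $E_h$. Distinct such polynomials agree at no more than $p$ points. We may therefore take $\gamma=2pH/q$, which gives $\rho\le3pH^2/q\le1/8$.

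Each nonconstant coordinate of $\omega^h$ is a fixed function of $g(y)+z_hy^p$ for a single $y\in E_h$. By interpolation, the values of $g$ at any $p$ distinct points are independent and uniform. They remain so after shifts that depend on $z$. Since the sets $E_h$ are disjoint, the conditional moments of $\omega$ of degree at most $p$ do not depend on $z$.

The same holds for the Q-table, which is a fixed linear image of $\omega$. Lemmas 1 and 2 complete the proof. ∎

### A.5 Proof of Theorem 2

The MDP will carry rare indicator variables from the last step back to the first. To follow one forward, the agent must pass a sequence of *doors*, each with a true action and a decoy. Small perturbations called *masks* will make the two actions indistinguishable to second order.

Put $k=\lceil\log_2H\rceil+16$ and $\delta=2^{-k}$.

**Step 1: Normalization.** Let $c_h=\frac14(1-1/H)^{H-h}\in[\frac1{4e},\frac14]$. Write the values at step $h$ as $\frac12+c_h\widetilde Q$ and $\frac12+c_h\widetilde V$.

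Consider an expression $\beta+\sum_x\alpha_x\widetilde V^{h+1}(x)$ with all $\alpha_x\ge0$. Its *weight* is $|\beta|+\sum_x\alpha_x$. If the weight is at most $1+1/H$, the expression is the normalized value of the following action.

- Move to $x$ with probability $(1-1/H)\alpha_x$, with zero reward.
- With the remaining probability $\pi_0$, end the episode with reward $\frac12+c_h\beta/\pi_0$.

Indeed, $\pi_0\ge(1-1/H)|\beta|+H^{-2}$, so this reward lies in $[0,1]$. The value follows from $c_h=(1-1/H)c_{h+1}$.

**Step 2: Hidden variables.** Let $g=(g_i)_{i\in I}$ consist of independent uniform strings in $\{0,1\}^{11k}$, where $I$ is specified below. Let $b_i$ be the first bit of $g_i$. Let $\mathcal G$ be generated by the first $10k$ bits of all the strings.

A *node* is a pair $v=(i,y)$, where $y$ is a binary string whose length, the *depth* of $v$, is at most $11k$. Its children are written $v0$ and $v1$. Let $X_v$ be the indicator that $y$ is a prefix of $g_i$.

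Nodes of depth $10k$ are *hubs*, and nodes of depth at least $10k$ are *low*. Each low node $v$ lies at or below a unique hub $B$. We have $\mathbb EX_B=\delta^{10}$, and $\mathbb E[X_v\mid\mathcal G]=\delta X_B$ for a leaf $v$.

Let $R=3H(2^{k+1}-1)\le\delta^{-2}/2$. We assign to each hub $B=(i,y)$ a set $L_B\subset I$ of size $2R+1$ containing $i$, so that the sets of distinct hubs share at most one element. To do so, take a prime $P$ between $(2R+1)\delta^{-10}$ and twice that number, and let $I=\{0,\dots,2R\}\times\mathbb F_P$. Choose distinct slopes $\sigma(s,y)\in\mathbb F_P$ for $0\le s\le2R$ and $y\in\{0,1\}^{10k}$. For $i=(s,c)$, let $L_B$ be the line through $i$ with slope $\sigma(s,y)$. Distinct hubs get distinct lines, which meet at most once.

Split $L_B\setminus\{i\}$ into $R$ pairs $\{j_l,j_l'\}$, and define
$$\chi_{B,l}=(1-X_B)(-1)^{b_{j_l}+b_{j_l'}},\qquad l=1,\dots,R.$$
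These are $\mathcal G$-measurable and mutually orthogonal, with second moment $1-\delta^{10}$. A *mask of $B$* is a linear combination of them, and its *size* is the $\ell_1$-norm of its coefficients. A mask is bounded by its size and vanishes when $X_B=1$.

A mask of $B$ is orthogonal to:

- (O1) every function of a single string $g_j$;
- (O2) every function of $(g_j)_{j\in L_{B'}}$, for $B'\ne B$;
- (O3) the absolute value of every mask of $B$.

For (O1) and (O2), the other function ignores at least one of the bits $b_{j_l},b_{j_l'}$, and flipping that bit negates $\chi_{B,l}$. For (O3), flipping $b_{j_1},\dots,b_{j_R}$ together negates every mask of $B$.

**Step 3: States and actions.** Every step has the following states.

| State | Normalized values of its two actions | Normalized state value |
|---|---|---|
| $[v]$, $v$ not low | $X_{v0}$ and $X_{v1}$ | $X_v$ |
| $\langle v\rangle$, $v$ low and not a leaf | $X_{v0}+N$ and $X_{v1}+N'$ | $X_v+\max(N,N')$ |
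| Door $\langle v\rangle$, $v$ a leaf | $X_v+N$ (true) and $\delta X_B+N'$ (decoy) | $X_v+\delta(X_B-X_v)+\max(N,N')$ |
| $[v]$, $v$ low | $0$ and $\frac{U-2\delta}{1-2\delta}+N''$ | $X_v$ |
| Gate $(B,w,w')$ | $0$ and $\frac{(1-X_B)+X_w+X_{w'}-2}{10k+4}$ | $\frac{(1-X_B)X_wX_{w'}}{10k+4}$ |

In the three middle rows, $B$ is the hub of $v$. The terms $N,N',N''$ are masks of $B$ of size at most $\delta^3$, chosen in Step 4 separately for each $v$ and each step. Each hub thus has exactly $R$ *masked actions*. In a gate, $w$ and $w'$ are depth-one nodes of the strings $j_l$ and $j_l'$, for some pair of $B$.

In the fourth row, $U=\widetilde V^{h+1}(\langle v\rangle)-\frac12(N_++N_+')$, where $N_+$ and $N_+'$ are the masks of $\langle v\rangle$ at step $h+1$. Equivalently,
$$U=X_v+\mathbf 1\{v\text{ is a leaf}\}\,\delta(X_B-X_v)+\tfrac12|N_+-N_+'|.\tag{3}$$
At step $H$ we use (3) with $N_+=N_+'=0$.

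The last column follows from the middle one. In rows two and three, this is because masks vanish when $X_B=1$. In row four, the second action has value $1$ if $X_v=1$. If $X_v=0$, then $U\le\delta$ and its value is negative.

At step $H$ we pay the reward $\frac12+\frac14\widetilde Q\in[0,1]$ directly. At earlier steps we realize the table by Step 1, as follows.

- A term $X_v$ is the value of the next-step state $[v]$.
- In a gate, $1-X_B$ is the sum of $X_{v'}$ over the $10k$ siblings $v'$ of the non-root nodes on the path to $B$. The gate action has weight $1$.
- Each of $\pm\chi_{B,l}$ equals $X_B-1$ plus $2(10k+4)$ times the sum of two gate values, namely those of the two bit patterns with the required parity. This expression has weight $40k+18$.

An action uses masks of total size at most $3\delta^3$, which contribute weight at most $3\delta^3(40k+18)\le\delta$. Every action therefore has weight at most $\frac{1+2\delta}{1-2\delta}+\delta\le1+1/H$. Backward induction shows that the table gives the optimal values.

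Finally, let $z_1,\dots,z_{H-1}$ be independent fair bits, independent of $g$. When $z_h=1$, exchange the labels of the two actions at every door of step $h$. The initial state is $[v]$ for a fixed root $v$. This prior has the form required in A.1, and $S=\delta^{-O(1)}=H^{O(1)}$.

**Step 4: Choosing the masks.** Let $\alpha$ range over all triples (step, state, action), before any labels are exchanged. Let $N_\alpha$ be the mask shown for $\alpha$ in the table, or zero if there is none. Decompose
$$\widetilde Q_\alpha=C_\alpha+D_\alpha+N_\alpha,\qquad C_\alpha=\mathbb E[\widetilde Q_\alpha-N_\alpha\mid\mathcal G].$$

For an unmasked action, $D_\alpha=0$. For a masked action of hub $B$, the table and (3) give $D_\alpha=c\,(X_v-\mathbb E[X_v\mid\mathcal G])$ for some low node $v$ of $B$ and some $c\in[0,2]$. Hence $D_\alpha$ does not depend on the choice of masks, vanishes when $X_B=0$, and satisfies $\mathbb ED_\alpha^2\le\delta^{10}$.

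Let $G_B$ be the $R\times R$ Gram matrix of the variables $D_\alpha$ of hub $B$. Its trace is at most $\theta:=R\delta^{10}$, so $\theta\,\mathrm{Id}-G_B\succeq0$. Define
$$N_\alpha=(1-\delta^{10})^{-1/2}\sum_{l=1}^R\big[(\theta\,\mathrm{Id}-G_B)^{1/2}\big]_{\alpha l}\,\chi_{B,l}.$$
These masks have Gram matrix $\theta\,\mathrm{Id}-G_B$. Each has size at most $\sqrt{2R\theta}=\sqrt2R\delta^5\le\delta^3$, as required.

The remaining cross terms vanish, for three reasons.

- Each $D_\alpha$ is orthogonal to all $\mathcal G$-measurable variables, including every $C_{\alpha'}$ and $N_{\alpha'}$.
- The variables $D_\alpha$ of different hubs are orthogonal. In the same string they have disjoint supports. In different strings they are independent and centered given $\mathcal G$.
- Each $C_\alpha$ is a linear combination of functions of single strings and absolute values of masks. By (O1)–(O3), it is orthogonal to every mask. Masks of different hubs are orthogonal by (O2).

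Therefore
$$\mathbb E\widetilde Q_\alpha=\mathbb EC_\alpha,\qquad\mathbb E[\widetilde Q_\alpha\widetilde Q_{\alpha'}]=\mathbb E[C_\alpha C_{\alpha'}]+\theta\,\mathbf 1\{\alpha=\alpha'\text{ and }\alpha\text{ is masked}\}.$$
Both actions at a door are masked, and both have $C_\alpha=\delta X_B$. Exchanging them changes no first or second moment. Thus $\bar F$ is constant for the Gaussian summary.

**Step 5: The agent does not reach the end.** Assign heights to the states as follows.

- For a low node $v$ of depth $11k-j$, the state $\langle v\rangle$ has height $2j$ and $[v]$ has height $2j+1$.
- For a node $v$ of depth $10k-j$ with $j\ge1$, the state $[v]$ has height $2k+1+j$.
- Gates have height $12k+2\le13k$.

Let $\Psi(x)=2^{\mathrm{height}(x)/26}\in[1,\delta^{-1/2}]$, and let $\Psi=0$ once the episode has ended.

The transitions that produce masks have total probability at most $\delta$. At a state that is not a door, every other transition lowers the height or ends the episode. In the frozen run, at such a state,
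$$\mathbb E[\Psi(x^{h+1})\mid\mathcal F_h]\le2^{-1/26}\Psi(x^h)+\delta^{1/2}\le0.98\,\Psi(x^h).$$

At a door, $\Psi(x^h)=1$, and Lemma 1(i) shows that the agent takes the true action with conditional probability $1/2$. Apart from its mask, the true action leads to height $1$. The decoy continues the episode with probability at most $2\delta$. The conditional expectation is thus at most $\frac12\,2^{1/26}+2\delta^{1/2}\le0.98$.

Each frozen episode therefore reaches step $H$ with probability at most
$$\delta^{-1/2}\,0.98^{H-1}\le400\sqrt H\,0.98^H.$$
For large $H$ and $T\le1.01^H$, Lemma 1(ii) shows that the real and frozen runs agree for $T$ episodes with probability at least $3/4$.

The two initial actions have normalized values $X_{v0}$ and $X_{v1}=1-X_{v0}$. In the frozen run the choice between them is independent of $g$, so it is wrong with probability $1/2$. In the real run it is wrong with probability at least $1/4$. A wrong choice costs $c_1\ge1/(4e)$, so $\mathrm{BayesReg}_T\ge T/(16e)\ge T/44$. ∎

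## Appendix B. Regret bounds, Proof of Theorems 3(b) and 4

For the true MDP, let $P$ be the transition kernel and let $\mathcal Tv=r+Pv$ be the Bellman backup. Define the size of the posterior Bellman residual by
$$e_t^h(x,a)=\Big(\mathbb E_{M\sim\mu_t}\big|Q_M^h(x,a)-\mathcal TV_M^{h+1}(x,a)\big|^p\Big)^{1/p},$$
with $e_t^h=0$ after the episode has ended. This quantity is used only in the analysis.

**Lemma 3 (Residuals).** *There is an absolute constant $C$ such that, for every tabular prior, every agent, every even $p$ and every $h$,*
$$\mathbb E\sum_{t\le T}e_t^h(x_t^h,a_t^h)^2\le\Gamma_p.$$

Below we fix an episode $t$, condition on the history and the true MDP, and drop the index $t$. Let $\bar V^h=\mathbb E_{\mu_t}V_M^h$. By the tower property, $\bar V^1(x^1)$ and the true $V^1(x^1)$ have the same unconditional expectation.

### B.1 Regret bound of Algorithm 1

Let $\kappa=A^{1/p}$ and $W^h(x)=\max_aw^h(x,a)$. We have
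$$|V_M^h(x)-V_{M'}^h(x)|^p\le\sum_a|Q_M^h(x,a)-Q_{M'}^h(x,a)|^p,$$
so the $L_p$-norm of $V_M^h(x)-V_{M'}^h(x)$ is at most $\kappa W^h(x)$. The difference $Q_M^h-Q_{M'}^h$ equals a difference of two residuals plus $P(V_M^{h+1}-V_{M'}^{h+1})$. Minkowski's inequality gives
$$w^h\le2e^h+\kappa PW^{h+1}.\tag{4}$$

By Jensen's inequality, $\|Q_M^h-\bar Q^h\|_{L_p}\le w^h$. Hence
$$\bar V^h(x)\le\max_a\bar Q^h(x,a)+\kappa W^h(x),\qquad\bar Q^h\le\mathcal T\bar V^{h+1}+e^h.\tag{5}$$

Let $\mathbb E^0$ denote expectation over a trajectory of the policy that always maximizes $\bar Q$, and let $J$ be its true value. Let $\mathbb E^k$ denote expectation under the policy that switches to maximizing $w$ at step $k$. Put $Z=\sum_he^h(x^h,a^h)$. Unrolling (5) gives
$$\bar V^1(x^1)-J\le\mathbb E^0Z+\kappa\sum_{k=1}^H\mathbb E^0W^k(x^k).$$
The state $x^k$ has the same law under $\mathbb E^0$ and $\mathbb E^k$. Unrolling (4) from step $k$ therefore gives $\kappa\,\mathbb E^0W^k(x^k)\le2\kappa^H\,\mathbb E^kZ$.

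The episode actually played has expectation $\mathbb E'=(1-\eta)\mathbb E^0+\frac\eta H\sum_{k\ge1}\mathbb E^k$. By Cauchy–Schwarz, both $\mathbb E^0Z$ and $\frac1H\sum_{k\ge1}\mathbb E^kZ$ are at most $\sqrt{\mathbb E'Z^2/\eta}$. Thus
$$\bar V^1(x^1)-J\le3H\kappa^H\sqrt{\mathbb E'Z^2/\eta}.$$

Lemma 3 gives $\sum_t\mathbb EZ_t^2\le H^2\Gamma_p$. Sum over $t$, take expectations and apply Cauchy–Schwarz again. The switching episodes add at most $\eta T$ to the regret. This proves (b).

For the final display of Theorem 3, part (b) with $\eta=1/8$ gives $T^*\le n^{2H/p+3+o(1)}$. For the lower bound, apply part (a) with a prime $q$ between $\frac12n^{1/(p+2)}$ and $n^{1/(p+2)}$. ∎

### B.2 Regret bound of Algorithm 2

Take $p=2$. The quantity $\|\xi\|_h^2$ equals $\xi^\top(\Sigma^h)^+\xi$ on the range of $\Sigma^h$ and is infinite elsewhere. So the objective is upper semicontinuous and attains its maximum. Moreover,
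$$\mathbb E_{\mu_t}\|\xi^h(Q_M)\|_h^2=\operatorname{rank}\Sigma^h\le3SA.$$
Write $\hat\xi^h=\xi^h(\widehat Q)$. Comparing the maximizer with a posterior draw and averaging gives
$$\bar V^1(x^1)-3\lambda HSA\le\widehat V^1(x^1)-\lambda\sum_h\|\hat\xi^h\|_h^2.\tag{6}$$

For each $(h,x,a)$ there is a vector $u$, depending on the true MDP, such that $Q^h(x,a)-\mathcal TV^{h+1}(x,a)=u^\top\xi^h(Q)$ for every table $Q$. It satisfies $u^\top\Sigma^hu=e^h(x,a)^2$. Therefore
$$\widehat Q^h(x,a)-\mathcal T\widehat V^{h+1}(x,a)\le\|\hat\xi^h\|_h\,e^h(x,a)\le\lambda\|\hat\xi^h\|_h^2+\frac{e^h(x,a)^2}{4\lambda}.$$

Along the greedy policy of $\widehat Q$, the expected sum of the left sides telescopes to $\widehat V^1(x^1)$ minus the true value of that policy. Combining this with (6) and Lemma 3,
$$\mathrm{BayesReg}_T\le3\lambda HSAT+\frac{H\Gamma_2}{4\lambda}=H\sqrt{3SA\,\Gamma_2T}.\qquad∎$$

## Appendix C. Proof of Lemmas

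**Proof of Lemma 1.** (i) Use induction on $h$, and on the episode for fixed $h$. The state at step $h$ and the reward at step $h-1$ are determined by the preceding state and action, the key $z_{h-1}$, and the noise of step $h-1$. The action at step $h$ is determined by the seed, the frozen answers, and the records cut off before the outcome of step $h$. All of these are $\mathcal F_h$-measurable.

(ii) The likelihood of a history that never reaches step $H$ depends on $(z,g)$ only through $z$. The conditional law of $g$ given $z$ is therefore the same under $\mu_t$ and $\mu$, which gives the formula. If $\bar F$ is constant, the real summary equals the frozen one on every such history. The two runs then agree by induction on $t$. ∎

**Proof of Lemma 2.** (i) We show by backward induction that, for all states $x$ and actions $a=(c,j)$,
$$Q^h(x,a)=\lambda_h(x,j)\,\psi_h(a,a_h^*),\qquad V^h(x)=\lambda_h(x,g).$$
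The first identity holds at step $H$ by definition. At a step $h<H$ it follows from $V^{h+1}((a,z_h))=\psi_h(a,a_h^*)$.

For the second identity, the action $a_h^*$ has value $\lambda_h(x,g)\ge\ell_{h-1}$, while (1) bounds the value of every other action by $\ell_{h-1}$. The first identity is the stated linear form.

(ii) Let $(z',g')$ be the posterior sample, and put $a_h'=(z_h'(g'),g')$. Suppose the current state satisfies $\lambda_h(x,g')=1$, as it does at step $1$. Then $a_h'$ has sampled value $1$, and every other action has sampled value at most $H\gamma<1$. So LinPSRL plays $a_h'$. If $h<H$, it continues with probability one and reads $z_h$ from the next state. If also $z_h'=z_h$, that state again satisfies $\lambda_{h+1}(x,g')=1$.

A posterior sample agrees with every key already observed. Each episode therefore reveals the first unknown key, and all keys are known after $H-1$ episodes.

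Every later episode reaches step $H$ and observes $\phi^\top\omega^H=\psi_H(a_H',a_H^*)$ without noise. If $g'=g$, the episode has no regret. Otherwise the observation is less than $1$, while the sampled weights predict $1$. The sampled and true weights agree on all earlier step-$H$ features, so the new feature lies outside their span. This happens at most $d$ times.

(iii) Call an action $(c,j)$ at step $h<H$ *valid* if $c=z_h(j)$. Whether the episode survives step $h$ depends only on the state, the action and the noise of that step. By Lemma 1(i), the frozen action is therefore valid with probability $1/r$, even conditionally on surviving step $h$.

An invalid action differs from $(z_h(j'),j')$ for every $j'$. By (1), it leads to a state where $\lambda_{h+1}\le H\gamma$ for all actions. Let $s_h$ be the probability that a given frozen episode reaches step $h$. Then $s_2=1$, and $s_{h+2}\le\rho\,s_{h+1}$ for $1\le h\le H-2$. Hence $s_H\le\rho^{H-2}$.

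The two runs thus differ during the first $T$ episodes with probability at most $\frac14+\frac18$. An invalid first action loses at least $1-H\gamma$. The expected regret of each real episode is at least
$$(1-H\gamma)\Big(1-\frac1r-\frac38\Big)\ge\frac58-\rho\ge\frac12.\qquad∎$$

**Proof of Lemma 3.** Fix $h$. Let $n_t(x,a)$ be the number of visits to $(x,a)$ at step $h$ before episode $t$, and put $\beta^2=2\ln(2^{S+1}SA\,T^{p+1})$.

Call an MDP *plausible* at time $t$ if, for every visited pair and every function $v$ from next states to $[0,1]$, its mean of $r+v(x')$ is within $\beta/\sqrt{n_t(x,a)}$ of the empirical mean. By convexity it suffices to check the at most $2^S$ functions with values in $\{0,1\}$.

Apply Hoeffding's inequality to these $[0,2]$-valued variables, with a union bound over functions, pairs and sample sizes up to $T$. The true MDP is then implausible with probability at most $T^{-p}$. The plausible set is determined by the history, so the posterior mass $\varepsilon_t$ of its complement satisfies $\mathbb E\varepsilon_t\le T^{-p}$. By Jensen's inequality, $\mathbb E\varepsilon_t^{2/p}\le T^{-2}$.

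The residual of $M$ is the difference between the backups of $V_M^{h+1}$ under $M$ and under the true MDP. Its absolute value is always at most $2$. If both MDPs are plausible, it is at most $2\beta/\sqrt{\max(1,n_t(x,a))}$. So when the true MDP is plausible,
$$e_t^h(x,a)^2\le\frac{8\beta^2}{\max(1,n_t(x,a))}+8\varepsilon_t^{2/p}.$$
Finally, $\sum_t1/\max(1,n_t(x_t^h,a_t^h))\le SA(2+\ln T)$. The expected sum is therefore at most
$$8\beta^2SA(2+\ln T)+8/T+4T^{1-p}=O\big(SA(S+p)\log^2(2SAT)\big).\qquad∎$$
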